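# Particle Exchange in Sensor Networks: A Sharp Factor-N Law for Nonlinear Measurements in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—**A single Bayesian update is studied for $N$ sensors that observe arbitrary bounded functions of a common state in independent Gaussian noise. The prior is arbitrary, the model is known to all sensors, a random seed is shared, and local computation is unrestricted. In the proposed protocol, the sensors take turns broadcasting one particle from their current local posteriors. With $I$ denoting the mutual information between state and data, $R$ rounds cost $O(NR(1+I))$ bits on average. Three results are proved: i) the information about the state held by a sensor, averaged over sensors, reaches at least $R/(R+1)$ times that of a fusion center whose noise variance is $N$ times larger; ii) the factor $N$ is optimal, since in some models any smaller factor requires communication exponential in $I$; and iii) the particles define a common importance density whose mean divergence from the centralized posterior is controlled by the information gained over the last factor $2N$ in signal-to-noise ratio. The sharp factor concerns mutual information. For general bounded losses a larger margin is established. For finite states and arbitrary likelihoods, a related guarantee is obtained from repeated measurements.

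**Index Terms—**Particle filter, sensor network, distributed adaptation, communication complexity, strong data processing.

## I. INTRODUCTION

Suppose that $N$ sensors, each holding a large record of measurements, must estimate a common state without a fusion center (FC). A particle filter (PF) can be distributed by giving all sensors the same random seed and letting them exchange only particle weights [1], [2]. Each particle then costs one scalar. The number of particles needed is roughly exponential in the Kullback–Leibler divergence between the posterior and the importance density [3]. When the prior is the importance density, the mean of this divergence is the mutual information $I$ between state and data. Peaky likelihoods thus make communication expensive.

The set-membership constrained PF of Farahmand, Roumeliotis, and Giannakis [1] addresses this problem by exchanging small summaries first. Each sensor encloses its local posterior in a box, and particles are steered toward the intersection of the boxes. The analysis in [1] assumes that the intersection captures the likelihood and has small prior mass. This raises a basic question: how much can a cheap exchange of local summaries achieve when nothing is assumed about the shape of the likelihoods?

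Other distributed PFs rely on Gaussian approximations [4], short basis expansions [5], or a few dominant weights [6]. Small sets of particles are exchanged in [7], without a guarantee of the kind sought here. Some concession is unavoidable, because finding one active coordinate among $m$ can require polynomially many bits in $m$, although $I\le\log m$ [8], [9].

Two lines of work give positive results. Bayesian agents can agree cheaply on an expectation [10], and agreement is accurate under conditions on the signals and on the quantity discussed [11], [12], but not in general [13]. In the noiseless setting, two parties can find which of $m$ disjoint combinatorial rectangles contains their inputs with $O(\log^2m)$ bits [14]. Neither line determines how much signal-to-noise ratio (SNR) must be conceded for arbitrary noisy sensors.

The first contribution of this paper is to determine that concession, with mutual information as the figure of merit. The setting is a commonly known model with bounded measurement functions, independent Gaussian noise, a shared seed, and free local computation. With communication linear in $1+I$, the average sensor attains any fixed fraction of the information of an FC whose SNR is lower by $10\log_{10}N$ dB (Theorem 1). For every smaller margin, some models require exponential communication (Theorem 3). No convexity, smoothness, or unimodality is needed. Without communication the inequality runs the other way, because mutual information is jointly concave in the sensors' SNRs [15].

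The second contribution is an adapted importance density for the weights-only PF in the same setting. Its particle count depends on the information gained over the last factor $2N$ in SNR, in place of $I$. For Lipschitz sensors and a bounded state, this gain stays bounded at most noise levels as the likelihood becomes peaky. A version for finite states and arbitrary likelihoods is also given (Theorem 2).

The proof rests on one observation. Immediately after a sensor broadcasts a posterior particle, the law of its data given all broadcasts is strongly log-concave, however often those data were used before. The strong data-processing inequality of [16] then applies with the exact constant. Exchanging the true state with a posterior draw is a standard device. Its use with fresh batches in Section VI follows the proof of the spread lemma in [17]. That selection events can leave Gaussian data log-concave is familiar from post-selection inference [18]. The converse adapts the method of [8], [9].

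Section II states the problem and Section III describes the protocol. Section IV proves the main theorem, and Section V applies it to particle filtering. Arbitrary likelihoods are treated in Section VI and the converse in Section VII. Section VIII lists what remains open.

## II. PRELIMINARIES AND PROBLEM STATEMENT

Let the state $X\in\mathbb R^d$ have prior $\mu$. Sensor $n$ observes

$$Y_n=h_n(X)+\sigma V_n\in\mathbb R^{d_n},\qquad n=1,\dots,N, \tag{1}$$

and $Y:=(Y_1,\dots,Y_N)$. The likelihood of sensor $n$ is denoted by $L_n(y|x)$. The operating assumptions are as follows.

**A1.** The functions $h_n$ are bounded and Borel. The $V_n$ are standard Gaussian, and independent of each other and of $X$. All sensors know $\mu$, $\sigma$, and every $h_n$.

**A2.** The network is connected, its links are error-free, and the sensors share a random seed. Local computation is not charged.

Boundedness only ensures that the integrals below are finite. Neither the size of $h_n$ nor the dimensions $d,d_n$ enter Theorem 1.

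In a *protocol*, the seed and the preceding bits determine which sensor broadcasts next. Each broadcast may depend on these and on that sensor's data and private randomness. The *cost* is the expected total number of bits. Forwarding along a spanning tree uses each link at most once per message, so the cost also bounds the expected load on every link.

To describe an FC with noisier sensors, let $k\ge1$ and set

$$Y_n^{(k)}:=Y_n+\sigma\sqrt{k-1}\,W_n,$$

where the $W_n$ are standard Gaussian and independent of everything else. The noise variance of $Y^{(k)}$ is $k\sigma^2$. Define

$$I_k:=I(X;Y^{(k)}),\qquad I:=I_1,\qquad \Delta_k:=I-I_k. \tag{2}$$

Information, entropy $H$, and divergence $D$ are in nats. Three known facts will be used.

**F1.** Let $Q$ have a density proportional to $g(y)e^{-\|y\|^2/2\sigma^2}$ with $g$ log-concave. Let $\gamma$ be the centered Gaussian law with covariance $(k-1)\sigma^2$ times the identity. Then, for every $P$,

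$$D(P*\gamma\,\|\,Q*\gamma)\le \tfrac1k\,D(P\|Q).$$

Indeed, $Q$ has log-Sobolev constant $C\le\sigma^2$ [19]. By [16, Theorem 1.6], adding Gaussian noise of variance $s$ contracts divergence from $Q$ by the factor $(1+s/C)^{-1}$.

**F2.** Let $(Y,Z)$ have mutual information $J$ nats, or $J'=J/\log2$ bits. A party observing $Y$ can make all holders of a common seed output the same $Z$, with the prescribed law given $Y$. A prefix-free message of expected length at most $J'+\log_2(J'+1)+5\le3J+6$ bits suffices [20]; see also [21]. The message is an index into a seeded sequence of draws from the marginal law of $Z$.

**F3.** For any law $Q_T$ that depends only on $T$,

$$I(X;Y|T)\le E\,D(P_{Y|X,T}\|Q_T),$$

with equality when $Q_T=P_{Y|T}$.

## III. DISTRIBUTED PARTICLE EXCHANGE

The sensors speak in the order $1,\dots,N$ in each of $R$ rounds. Broadcast $t$ is a particle $Z_t$, and $T_t:=(Z_1,\dots,Z_t)$. On its turn, sensor $n$ draws $Z_t$ from the law of $X$ given $(Y_n,T_{t-1})$. The record after round $r$ is $U_r:=T_{rN}$.

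### A. The Recursion

All sensors maintain public functions $a_j$, initially equal to one, together with

$$\ell_j(x):=\int L_j(y|x)\,a_j(y)\,dy,\qquad j=1,\dots,N.$$

When sensor $n$ is to speak, they form

$$\nu(dx):=\mu(dx)\prod_{j\ne n}\ell_j(x),\qquad c(y):=\int L_n(y|x)\,\nu(dx). \tag{3}$$

The particle is drawn as

$$Z_t\sim \frac{L_n(Y_n|z)}{c(Y_n)}\,\nu(dz), \tag{4}$$

and only $a_n$ is updated:

$$a_n^{\rm new}(y):=a_n^{\rm old}(y)\,\frac{L_n(y|Z_t)}{c(y)}. \tag{5}$$

**Table I. Particle Exchange**

> **Initialization.** Set $a_j\equiv\ell_j\equiv1$ for all $j$.
>
> **Repeat** for rounds $r=1,\dots,R$ and sensors $n=1,\dots,N$:
>
> **S1)** All sensors form $\nu$ and $c$ as in (3).
>
> **S2)** Sensor $n$ generates (4) and conveys it by F2, using a fresh part of the seed.
>
> **S3)** All sensors apply (5) and recompute $\ell_n$.
>
> **Output.** The common law $q(dx)\propto\mu(dx)\prod_j\ell_j(x)$.

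### B. What the Broadcasts Reveal

**Lemma 1.** *Under A1, the following hold for every $t$.*

*i) Each $a_j$ is positive and log-concave. Given $T_t$, the law of $(X,Y)$ is proportional to*

$$\mu(dx)\prod_{j=1}^N L_j(y_j|x)\,a_j(y_j)\,dy_j. \tag{6}$$

*ii) If sensor $n$ makes broadcast $t$, then (4) is the law of $X$ given $(Y_n,T_{t-1})$. Moreover, the law of $Y_n$ given $T_t$ satisfies the hypothesis of F1.*

*Proof:* Part i) is clear for $t=0$. Suppose it holds at $t-1$. A positive log-concave function is bounded above by the exponential of an affine function. Since $h_j$ is bounded, every $\ell_j$ is therefore positive and bounded. Hence $\nu$ is a finite nonzero measure and $0<c<\infty$. Integrating (6) over $y_j$, $j\ne n$, shows that (4) is the stated conditional law.

Next, cancel the factor $e^{-\|y\|^2/2\sigma^2}$ to write

$$\frac{L_n(y|z)}{c(y)}=\frac{\exp\{(y^Th_n(z)-\tfrac12\|h_n(z)\|^2)/\sigma^2\}}{\int\exp\{(y^Th_n(x)-\tfrac12\|h_n(x)\|^2)/\sigma^2\}\,\nu(dx)}.$$

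The numerator is log-affine in $y$, and the denominator is log-convex by Hölder's inequality. Thus $a_n^{\rm new}$ is log-concave.

Given $(X,Y,T_{t-1})$, the particle has density $L_n(Y_n|z)/c(Y_n)$ with respect to $\nu$, and $\nu$ depends only on $T_{t-1}$. Bayes' rule then gives (6) at time $t$.

Finally, integrate (6) over all variables except $y_n$. The density of $Y_n$ given $T_t$ is proportional to

$$a_n^{\rm new}(y)\,c(y)=a_n^{\rm old}(y)\,L_n(y|Z_t).$$

This is a log-concave function times a Gaussian density of variance $\sigma^2$, as F1 requires. ∎

The cancellation in the last display is the essential step. The factor $c(y)$ is a Gaussian mixture that carries all the multi-modality of the problem, and one posterior particle removes it exactly.

Two consequences of (6) are needed below.

**C1)** Given $(X,T_t)$, the vectors $Y_1,\dots,Y_N$ are independent.

**C2)** The law of $Y_n$ given $(X,T_t)$ is proportional to $L_n(y|X)a_n(y)\,dy$. It does not change while other sensors speak.

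### C. Communication Cost

The particles depend on $X$ only through $Y$. Hence $I(X;Y|T_t)=I-I(X;T_t)$, which is nonincreasing in $t$. Define the *gap*

$$G_r:=I(X;Y|U_r)=I-I(X;U_r),\qquad G_0=I. \tag{7}$$

By Lemma 1, $(Y_n,Z_t,T_{t-1})$ and $(Y_n,X,T_{t-1})$ have the same law. For a broadcast in round $r$, it follows that

$$I(Y_n;Z_t|T_{t-1})=I(Y_n;X|T_{t-1})\le G_{r-1}.$$

Applying F2 conditionally on $T_{t-1}$ and summing gives

$$\text{cost}\le N\sum_{r=0}^{R-1}(3G_r+6)\le NR(3I+6). \tag{8}$$

Later steps use only the particles and not their indices. The encoding therefore leaves the joint law of $(X,Y,U_R)$ unchanged.

**Remark 1. (Computational Cost)** The functions $\ell_j$ are nested integrals, and no efficient method for evaluating them is claimed. All bounds in this paper concern communication.

## IV. PERFORMANCE ANALYSIS

This section first bounds what a noisier FC could add to the broadcasts of one round. That bound is then accumulated over rounds.

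### A. One Round

**Lemma 2.** *Under A1, for every $r\ge1$ and $k\ge1$,*

$$I(X;Y^{(k)}|U_r)\le\frac1k\sum_{n=1}^N I(X;Y_n|T_{(r-1)N+n})\le\frac Nk\,G_{r-1}. \tag{9}$$

*Proof:* Write $t(n):=(r-1)N+n$, and let $Q_n$ be the law of $Y_n$ given $T_{t(n)}$. This law is determined by $U_r$, and F1 applies to it by Lemma 1. With $\gamma$ as in F1, in the appropriate dimension,

$$
\begin{aligned}
I(X;Y^{(k)}|U_r)
&\le E\,D\Big(P_{Y^{(k)}|X,U_r}\,\Big\|\,\bigotimes_n (Q_n*\gamma)\Big)\\
&=\sum_n E\,D\big(P_{Y_n|X,U_r}*\gamma\,\big\|\,Q_n*\gamma\big)\\
&\le\frac1k\sum_n E\,D\big(P_{Y_n|X,U_r}\,\big\|\,Q_n\big)\\
&=\frac1k\sum_n E\,D\big(P_{Y_n|X,T_{t(n)}}\,\big\|\,P_{Y_n|T_{t(n)}}\big).
\end{aligned}
$$

The four lines use F3, C1, F1, and C2, respectively. The $n$th summand equals $I(X;Y_n|T_{t(n)})$, which is at most $I(X;Y|T_{t(n)})\le G_{r-1}$. ∎

The reference law $Q_n$ is frozen at the moment sensor $n$ speaks. Later broadcasts can destroy the log-concavity of the public law of $Y_n$, but C2 makes this harmless.

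### B. The Factor-N Law

**Theorem 1.** *Under A1–A2, $R$ rounds of particle exchange cost at most $NR(3I+6)$ bits and achieve*

$$\frac1N\sum_{n=1}^N I(X;Y_n,U_R)\ \ge\ \frac{R}{R+1}\,I_N. \tag{10}$$

*Moreover, for every $k>N$, the broadcasts alone satisfy*

$$G_R\ \le\ \frac{k}{k-N}\,\Delta_k+\Big(\frac Nk\Big)^R I. \tag{11}$$

*Proof:* The cost is given by (8). Put $i_r:=I(X;U_r)$, and let $\bar I$ denote the left side of (10). By the chain rule, for every $k\geq 1$,

$$I_k\le I(X;Y^{(k)},U_r)=i_r+I(X;Y^{(k)}|U_r). \tag{12}$$

If $t$ belongs to round $r\le R$, then

$$I(X;Y_n|T_t)=I(X;Y_n,T_t)-I(X;T_t)\le I(X;Y_n,U_R)-i_{r-1}.$$

Combining this with (9) and (12) at $k=N$ yields

$$I_N\le\bar I+i_r-i_{r-1},\qquad r=1,\dots,R.$$

Average over $r$, and use $i_0=0$ and $i_R\le\bar I$. The result is $I_N\le\bar I+\bar I/R$, which is (10).

For $k>N$, substitute $i_r=I-G_r$ and the last bound of (9) into (12) to obtain

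$$G_r\le\Delta_k+\frac Nk\,G_{r-1}.$$

Iterating from $G_0=I$ proves (11). ∎

The protocol does not depend on $k$, so (11) holds for all $k>N$ at once. For finite states, the same argument yields a statement about exact identification.

**Corollary 1.** *Assume A1–A2, and let $X$ take finitely many values. For every $k>N$,*

$$H(X|U_R)\le\frac{k}{k-N}\,H(X|Y^{(k)})+\Big(\frac Nk\Big)^R H(X). \tag{13}$$

*The most likely state given $U_R$ is wrong with probability at most the right side of (13).*

*Proof:* Since $G_{r-1}\le H(X|U_{r-1})$, Lemma 2 gives

$$H(X|U_r)\le H(X|Y^{(k)})+I(X;Y^{(k)}|U_r)\le H(X|Y^{(k)})+\frac Nk H(X|U_{r-1}).$$

Iterating proves (13). A law with entropy $H$ has an atom of mass at least $e^{-H}\ge1-H$, which gives the last claim. ∎

Fix $N$ and $k>N$, and consider models with $m\to\infty$ states in which $H(X|Y^{(k)})\to0$. Corollary 1 and (8) show that the network identifies the state with $O(\log m\,\log\log m)$ bits. Section VII shows that, for $k<N$, a power of $m$ can be necessary.

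**Remark 2.** The margin need not be shared equally. Let $\lambda_n>0$ sum to one. Applying F1 with $k=1/\lambda_n$ at sensor $n$ proves (10) for the $\lambda$-weighted average. The benchmark is then an FC with noise variances $\sigma^2/\lambda_n$.

## V. ADAPTATION OF THE DISTRIBUTED PF

Throughout this section, set

$$\Delta:=\Delta_{2N},\qquad R:=1+\lceil\log_2(1+I)\rceil.$$

By (11), $G_r\le2\Delta+2^{-r}I$ for all $r$. Together with (8), this gives

$$G_R\le G_{R-1}\le2\Delta+1,\qquad \text{cost}\le6N\big(I+R(\Delta+1)\big). \tag{14}$$

### A. Matching the Centralized Estimate

Let $\pi$ be the centralized posterior, that is, the law of $X$ given $Y$ at the *actual* noise level. By (6), the output $q$ of Table I is the law of $X$ given $U_R$. All sensors can draw the same particles $x^{(1)},\dots,x^{(M)}$ from $q$ using the seed. Up to a common constant, the log-weights are

$$\log w^{(i)}=\sum_{n=1}^N\Big[\log L_n(Y_n|x^{(i)})-\log\ell_n(x^{(i)})\Big]. \tag{15}$$

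As in [1], one sum of local scalars is needed per particle. The function $\ell_n$ takes the place of the indicator of the $n$th local box.

**Corollary 2.** *Assume A1–A2, and suppose the sums (15) are computed exactly. For $\delta\in(0,1)$, let*

$$M\ge\delta^{-2}\exp\{(2\Delta+2)/\delta\}.$$

*For every Borel function $\phi$ with values in $[0,1]$, the self-normalized estimate $\hat\phi$ satisfies*

$$E\big|\hat\phi-E[\phi(X)|Y]\big|\le6\delta,$$

*where the outer expectation covers both the data and the seed.*

*Proof:* The truncation argument follows [3]. Condition on $(Y,U_R)$ and put $w:=d\pi/dq$. For $|f|\le1$, define

$$A_M(f):=\frac1M\sum_{i=1}^M w(x^{(i)})f(x^{(i)}).$$

Splitting according to whether $w\le e^\tau$ gives

$$E|A_M(f)-\pi(f)|\le\sqrt{e^\tau/M}+2\pi(w>e^\tau).$$

With $\psi:=\phi-\pi(\phi)$, the estimation error equals $A_M(\psi)/A_M(1)$, and its magnitude is at most one. It is therefore bounded by $|A_M(\psi)|+|1-A_M(1)|$. Its conditional mean is thus at most $2\sqrt{e^\tau/M}+4\pi(w>e^\tau)$.

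Since $w\log w\ge-1/e$, Markov's inequality gives $\pi(w>e^\tau)\le(D(\pi\|q)+1)/\tau$. Also, $E\,D(\pi\|q)=G_R\le2\Delta+1$. Choosing $\tau=(2\Delta+2)/\delta$ completes the proof. ∎

### B. Decisions Without Weights

If the weights are not exchanged at all, the particles still support any decision with bounded loss, at a larger margin.

**Corollary 3.** *Assume A1–A2. For any loss with values in $[0,1]$ and any $k\ge1$, the Bayes risk given $U_R$ exceeds the Bayes risk given $Y^{(k)}$ by at most $\sqrt{N(2\Delta+1)/(2k)}$.*

*Proof:* Draw synthetic data $Y'$ from the law of $Y^{(k)}$ given $U_R$, and apply the FC's decision rule to $Y'$. The divergence of the law of $(X,U_R,Y^{(k)})$ from that of $(X,U_R,Y')$ equals $I(X;Y^{(k)}|U_R)$. By (9) and (14), this is at most $N(2\Delta+1)/k$. Pinsker's inequality gives the claim. ∎

### C. Peaky Likelihoods

It remains to see how $\Delta$ behaves as $\sigma\to0$. Write $\Delta(s)$ for its value at $\sigma^2=e^{-s}$.

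**Proposition 1.** *Assume A1. Let $X$ lie in a ball of radius $\rho$ in $\mathbb R^d$, on which $h=(h_1,\dots,h_N)$ is $L$-Lipschitz. Then*

$$\limsup_{S\to\infty}\frac1S\int_0^S\Delta(s)\,ds\le\frac d2\log(2N).$$

*Proof:* Let $f(s)$ be the value of $I$ at $\sigma^2=e^{-s}$. This function is nonnegative and nondecreasing, and $\Delta(s)=f(s)-f(s-\log2N)$. Hence the integral is at most $f(S)\log(2N)$.

Cover the ball by at most $(1+2\rho L/\sigma)^d$ balls of radius $\sigma/L$ with centers inside it. Let $J$ index the first one containing $X$, and let $x_J$ be its center. Applying F3 with the law of $Y$ given $X=x_J$ gives $I(X;Y|J)\le1/2$. Therefore

$$I\le d\log(1+2\rho L/\sigma)+\tfrac12,$$

so that $f(S)\le dS/2+O(1)$. ∎

For any $\eta\in(0,1)$, it follows that $\Delta\le(d/2\eta)\log(2N)$ outside a set of noise levels of upper density at most $\eta$ on the decibel scale. At these levels, the particle count in Corollary 2 and the margin in Corollary 3 do not grow with the SNR. This covers the range sensors simulated in [1], with any compactly supported prior and any sensor geometry.

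**Remark 3.** In tracking, $X$ may be a finite trajectory, with arbitrary dynamics absorbed into $\mu$. Alternatively, $\mu$ may be the predictive law of the current state given all earlier broadcasts. The results then apply to each update relative to that prior. They do not bound the accumulation of error over time.

## VI. ARBITRARY LIKELIHOODS

Gaussian noise was used to let the sensors reuse their data across rounds. With fresh data in each round, it can be dispensed with.

Let $X$ take $m$ values. Let a measurement of sensor $n$ follow an arbitrary law $p_n(\cdot|x)$, with the prior and all $p_n$ commonly known. All measurements are independent given $X$. This includes the bounded-noise sensors of set-membership estimation. In this section, $Y$ denotes one measurement from each sensor.

Suppose every sensor holds $R$ batches of $2N$ measurements each. In round $r$, it broadcasts a particle from the posterior given its $r$th batch and the preceding broadcasts.

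**Theorem 2.** *In this setting, with error-free broadcasts and free local computation, the protocol uses $NR\lceil\log_2m\rceil$ bits and achieves*

$$H(X|U_R)\le2H(X|Y)+2^{-R}H(X).$$

*Proof:* Each particle is sent directly, which gives the cost. Fix a round $r$. Let $B_n$ be the batch used by sensor $n$, and let $t=t(n)$ be its turn. Take $Y_n$ to be the first entry of $B_n$.

Given $(X,T_{t-1})$, the unused batch $B_n$ has law $p_n(\cdot|X)^{\otimes2N}$. Since $(B_n,Z_t,T_{t-1})$ and $(B_n,X,T_{t-1})$ have the same law, the law of $B_n$ given $T_t$ is $p_n(\cdot|Z_t)^{\otimes2N}$.

Given $U_{r-1}$, $X$, and the batches, the probability of the round's particles is a product of $N$ factors. The $n$th factor involves the data only through $B_n$ and is symmetric in its entries. Hence, given $(X,U_r)$, the batches are independent and each has exchangeable entries. The conditional law of $B_n$ is the same as it is given $(X,T_t)$.

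Divergence from a product law is at least the sum of the marginal divergences. By exchangeability,

$$D\big(P_{Y_n|X,U_r}\,\big\|\,p_n(\cdot|Z_t)\big)\le\frac1{2N}D\big(P_{B_n|X,T_t}\,\big\|\,P_{B_n|T_t}\big).$$

Using F3 as in Lemma 2 now gives

$$I(X;Y|U_r)\le\frac1{2N}\sum_nI(X;B_n|T_{t(n)})\le\tfrac12H(X|U_{r-1}).$$

Thus $H(X|U_r)\le H(X|Y)+\tfrac12H(X|U_{r-1})$, and iteration finishes the proof. ∎

For $0<\delta<H(X)$, a residual term of $\delta$ is therefore reached with $2N\lceil\log_2(H(X)/\delta)\rceil$ measurements per sensor.

## VII. OPTIMALITY OF THE FACTOR N

Fix $N\ge2$ and $\theta\in(0,1)$. Let $X$ be uniform on $\{1,\dots,m\}$, let $\sigma=1$, and let

$$h_n(x)=\alpha e_x\in\mathbb R^m,\qquad \alpha^2=2\theta\log m, \tag{16}$$

where $e_x$ is the $x$th coordinate vector. This models a target in one of $m$ resolution cells. It satisfies A1, and $I\le\log m$.

**Theorem 3.** *Fix $0<b<1-\theta$. For each $m$, take any protocol for (16) with cost at most $m^b$, and let $T$ comprise its messages and seed. As $m\to\infty$:*

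*i) for every $n$, $I(X;Y_n,T)\le I_N+o(1)$, where $I_N\le\theta\log m$;*

*ii) every estimate of $X$ based on $(Y_n,T)$ is correct with probability $o(1)$;*

*iii) for every fixed $k$ with $1\le k<\theta N$, $H(X|Y^{(k)})\to0$.*

*Proof:* Choose $b'>b$ and $\beta>0$ such that $b'+\theta(1+2\beta)<1$. Stop the protocol after $K=\lceil m^{b'}\rceil$ bits. By Markov's inequality, this changes the transcript with probability at most $m^{b-b'}$. Steps 1 and 2 concern the stopped protocol with a fixed seed.

*Step 1: One coordinate has little effect.* Let $Q$ be the law under which all data are pure noise. Let $Y_{n,x}$ denote coordinate $x$ of $Y_n$, and define

$$\Lambda(y):=e^{\alpha y-\alpha^2/2},\qquad r_{n,x}(T):=E_Q[\Lambda(Y_{n,x})\,|\,T].$$

Split $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'(y):=\Lambda(y)\mathbb 1_{\{y\le(1+\beta)\alpha\}}$. Then

$$\Lambda'\le B:=m^{\theta(1+2\beta)},\qquad E_Q\Lambda''\le m^{-\beta^2\theta}.$$

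Let $g$ and $g_T$ be the densities of $Y_{n,x}$ under $Q$, unconditionally and given $T$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt{g_T}-\sqrt g)^2\le D(g_T\|g)$ give

$$\Big|\int\Lambda'(g_T-g)\Big|^2\le2B\,D(g_T\|g)\int\Lambda'(g_T+g).$$

The last integral has mean at most $2$. Applying Cauchy–Schwarz to the expectation over $T$ yields

$$E_Q|r_{n,x}-1|\le2\sqrt{B\,I_Q(Y_{n,x};T)}+2m^{-\beta^2\theta}.$$

The coordinates are independent under $Q$, so $\sum_xI_Q(Y_{n,x};T)\le H_Q(T)\le2K$. Consequently, for some $c>0$,

$$\frac1m\sum_xE_Q|r_{n,x}-1|\le2\sqrt{2BK/m}+2m^{-\beta^2\theta}=O(m^{-c}). \tag{17}$$

*Step 2: The other sensors' signals can be removed.* The probability of a transcript given the data is a product of one factor per sensor. Suppose the signal $\alpha e_x$ is given only to the sensors in a set $\mathcal S$. The transcript law then has density $\prod_{j\in\mathcal S}r_{j,x}$ with respect to its law under $Q$. Its total variation distance from that law is

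$$E_Q\Big(1-\prod_{j\in\mathcal S}r_{j,x}\Big)_+\le\sum_{j\in\mathcal S}E_Q|r_{j,x}-1|.$$

Compare $\mathcal S=\{1,\dots,N\}$ with $\mathcal S=\{n\}$. By the same product form, the law of $Y_n$ given $(X,T)$ is identical in the two cases. By (17), the two laws of $(X,Y_n,T)$ are within $O(m^{-c})$ in total variation.

*Step 3: Conclusions i) and ii).* Average over the seed and include the stopping error. Then $W=(Y_n,T)$ can be coupled, with the same $X$, to its counterpart $W'$ in the stopped experiment with $\mathcal S=\{n\}$. They differ with probability $\epsilon=O(m^{-c'})$ for some $c'>0$. In that experiment $X\to Y_n\to T$ is a Markov chain, so $H(X|W')=H(X|Y_n)$.

Conditioning on the indicator of $\{W\ne W'\}$ gives

$$H(X|W')\le H(X|W)+H_2(\epsilon)+\epsilon\log m,$$

where $H_2$ is the binary entropy. Hence $I(X;Y_n,T)\le I(X;Y_n)+o(1)$.

The average of $Y_1^{(N)},\dots,Y_N^{(N)}$ is sufficient for $X$ and has unit noise variance. Thus $I_N=I(X;Y_n)$. Applying F3 with the pure-noise law bounds this by $\alpha^2/2=\theta\log m$, which proves i).

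The best probability of correct identification from $Y_n$ alone is

$$\frac1mE_Q\max_x\Lambda(Y_{n,x})\le\frac Bm+m^{-\beta^2\theta}=o(1).$$

The coupling increases this by at most $\epsilon$, which proves ii).

*Step 4: Conclusion iii).* Averaging and rescaling $Y^{(k)}$ gives $\sqrt{2\theta'\log m}\,e_X$ in unit noise, where $\theta'=\theta N/k>1$. Choose $1<\theta''<\theta'$, and threshold every coordinate at $\sqrt{2\theta''\log m}$. The error probability is at most

$$m^{1-\theta''}+m^{-(\sqrt{\theta'}-\sqrt{\theta''})^2}.$$

Fano's inequality then gives iii). ∎

Given $1\le k<N$, choose $\theta\in(k/N,1)$. The FC with noise factor $k$ then holds $\log m-o(1)$ nats. Each sensor holds at most $\theta\log m+o(1)$ nats, even after $m^b\ge e^{bI}$ bits of communication. Thus $I_N$ cannot be replaced by $I_k$ in (10), and Corollary 1 has no counterpart for $k<N$.

The exponential dependence on $\Delta$ in Corollary 2 also reflects a real obstacle. For $\theta=2/3$, the centralized posterior concentrates on $X$, and $\Delta\le\log m$. By ii), no protocol can sample accurately from that posterior with $e^{\Delta/4}$ bits once $m$ is large.

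## VIII. CONCLUSIONS

For a commonly known model with bounded nonlinear sensors and independent Gaussian noise, the worst-case price of cheap communication was found to be exactly a factor $N$ in SNR. This holds with a shared seed and free local computation, when accuracy is measured by the sensors' average information about the state. Broadcasting posterior particles attains that price, and it supplies an adapted importance density without the set conditions assumed in [1].

Several questions remain open. It is not shown that a margin depending only on $N$ suffices for mean-square error or other losses; the margin in Corollary 3 also involves $\Delta$. It is unknown whether the logarithmic number of batches in Theorem 2 is necessary. Efficient local computation and time-uniform tracking guarantees are likewise not addressed.
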